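# For non-uniform learners, generation is as hard as evaluation in closed tractable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution may be learned with a *generator*, which produces new samples, or with an *evaluator*, which computes probabilities. Kearns et al. [14] and Naor [18] showed, under complexity assumptions, that either task can be the easier one.

We prove unconditionally that for non-uniform learners the two tasks are equivalent on every *closed tractable* class. Tractable means that prefix probabilities have small circuits. Closed means closed under truncation, flipping the last bit, products and even mixtures. Hidden Markov models, fixed-length probabilistic context-free grammars and sum-product networks are all examples. For such a class, a learner whose generator has merely inverse-polynomial overlap with the target yields a learner of next-bit predictors with arbitrarily small Kullback-Leibler divergence.

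We also show that any one-way function secure against circuits gives a class that is learnable with an evaluator but not with a generator. In contrast to Naor's example, the members of this class are not known to have small generators.

## 1 Introduction

Kearns et al. [14] gave two meanings to learning a distribution $D$ from samples. The learner may output a circuit that samples approximately from $D$, or a circuit that approximates the probability $D(x)$. They exhibited a class for which generation is easy while exact evaluation is $\#P$-hard. Naor [18] obtained a separation in the other direction from the quadratic residuosity assumption.

These examples do not tell us whether the distinction matters for the standard families of probabilistic models. Learning probabilistic automata with an evaluator is as hard as learning noisy parities [14, 17], and Naor ended his paper by asking what happens with a generator. The difficulty is a general one. An evaluator can be scored on held-out data, so it readily serves as a distinguisher. A generator is an arbitrary circuit, and running it seems only to supply more of the samples we already had.

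We show that the ability to learn generators nevertheless gives the ability to learn probabilities. Throughout, learners are *non-uniform*: they are polynomial-size circuits, which may depend on the size and accuracy parameters but not on the target. They must succeed on every target in the class.

Call a class *tractable* if each member has a small circuit for its prefix probabilities. This asks only that such circuits exist, not that they can be found. To every tractable class $\mathcal C$ we attach an explicit class $\mathcal C^*$ and prove:

> $\mathcal C$ is learnable with a next-bit predictor if and only if $\mathcal C^*$ is learnable with a generator. This remains true if the generator need only come within statistical distance $1-1/\mathrm{poly}$ of the target.

The class $\mathcal C^*$ is built from $\mathcal C$ by truncation, bit flips, products and even mixtures. Hence, for a tractable class closed under these operations, weak generation, generation, evaluation and next-bit prediction are all equivalent. This covers probabilistic automata with hidden states, fixed-length probabilistic context-free grammars and sum-product networks.

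For automata with hidden states, this answers Naor's question in the non-uniform setting: the generator problem is equivalent to the evaluator problem. Any superpolynomial circuit lower bound for the latter, under whatever assumption, carries over to the former. The equivalence is not claimed for automata with deterministic transitions, which are not closed under mixtures.

The closest earlier result is due to Xiao [25]. He showed that if PAC learning over samplable distributions is hard, then so is learning with a generator. His theorem concerns unrestricted polynomial-size circuits, as do the learners that Hirahara and Nanashima [10, 11] obtain from average-case easiness assumptions. Our reduction stays inside the given model family.

For particular families, hardness of learning has been derived from particular assumptions. These include unique signatures [5, 13], local pseudo-random generators for automata [4], and cryptographic assumptions for Ising models [20]. Chewi et al. [3] reduce density estimation to score estimation and raise the problem of lower bounds against arbitrary samplers.

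Section 2 explains the idea. Section 3 gives the definitions, the construction and the main theorems, and Section 4 contains the reduction.

In Section 5 we return to Naor's separation. If the members of the class are not required to have small generators, it follows from any one-way function secure against circuits. No signature scheme or zero-knowledge proof is needed.

## 2 Intuition

Let $B$ be a bit of a sample from $D$, and let $X$ be the prefix before it. We want to predict $B$ from $X$ with logarithmic loss close to $H(B\mid X)$. Think of $(X,B\oplus z)$ as a very poor encryption of a bit $z$, whose key is the description of $D$. If efficient predictors fall short of the optimum, then the key holder learns slightly more about $z$ than an efficient observer does. The gap may be only $1/\mathrm{poly}$, and both parties may learn a lot.

The first step is to widen this gap. The usual method is to hash many copies, but an automaton of polynomial size cannot compute the long hash values that are needed. We use instead the two operations of Arıkan's polar codes [1]: encrypt $z$ twice, or split $z$ into two random shares and encrypt each. Logarithmically many such steps give a scheme that the key holder decrypts almost perfectly and the observer cannot read. The depth is logarithmic, so the scheme is a small expression in products and mixtures. Mahdavifar and Vardy [16] used polar codes in a similar way against an eavesdropper limited by noise.

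The second step turns such a scheme into a distribution that is hard to generate, in the spirit of Naor's irreproducible distributions. Take $\ell$ pairs of keys, as in Lamport signatures and in [7]. A sample consists of a random tag $a\in\{0,1\}^\ell$ and $\ell$ shares of a secret bit. Share $j$ is encrypted under key $a_j$ of pair $j$.

Suppose we know the $\ell$ keys selected by one tag $a^*$. We can then check any sample with that tag. Samples with other tags do not reveal the secret to us, since each has a share we cannot read. If $2^\ell$ is a polynomial much larger than the learner's sample size, its generator must often produce correct samples with tags it has never seen. When such a tag is $a^*$, we read off the secret. So the learner breaks the encryption.

This attack needs the other keys to be distributed like the key being attacked, and this is where we use non-uniformity. Every set of keys has a small attack that works on a noticeable fraction of it. The size of the attack does not depend on the set, so polynomially many attacks cover all keys.

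Finally, we use these attacks to train a predictor. Whenever the predictor is noticeably suboptimal, either a calibration test or one of the attacks tells its predictions from real data. Each such discrepancy lets us improve the predictor.

## 3 Tools, Definitions and Constructions

### 3.1 Definitions

Logarithms are to base 2, and $\Delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.

A *class* $\mathcal C$ is a collection of distributions, each over some $\{0,1\}^n$ and each specified by a binary description. The *size* of a member is the length of its description, which we take to be at least $\max(n,2)$. Let $\mathcal C_{n,s}$ be the set of members over $\{0,1\}^n$ of size at most $s$. Thus $|\mathcal C_{n,s}|<2^{s+1}$.

There are three kinds of hypotheses.

- A *generator* is a circuit with uniformly random inputs. We identify it with its output distribution.
- An *evaluator* is a circuit that computes a non-negative rational function on $\{0,1\}^n$.
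- A *predictor* is a sequence of circuits $h_i:\{0,1\}^{i-1}\to[0,1]$, $i\le n$, with dyadic values. It defines the distribution in which $\Pr[x_i=1\mid x_{<i}]=h_i(x_{<i})$.

A predictor provides both an exact generator and an exact evaluator for the distribution it defines.

**Definition 3.1** *A class $\mathcal C$ is* learnable with a generator *(respectively, an* evaluator*) if for all $n,s,\epsilon,\delta$ there is a probabilistic circuit of size $\mathrm{poly}(s,1/\epsilon,1/\delta)$ with the following property. Given independent samples from any $D\in\mathcal C_{n,s}$, with probability at least $1-\delta$ it outputs a generator (an evaluator) $Q$ with $\Delta(D,Q)\le\epsilon$.*

*Learning with a* predictor *is defined in the same way, with the requirement $KL(D\|Q)\le\epsilon$.*

*The class is* weakly learnable with a generator *if there is a constant $c$ such that, for all $n,s$, some probabilistic circuit of size $s^c$ does the following. Given samples from any $D\in\mathcal C_{n,s}$, with probability at least $s^{-c}$ it outputs a generator $G$ with $\Delta(D,G)\le1-s^{-c}$.*

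A malformed output is read as some fixed hypothesis.

For $D$ over $\{0,1\}^n$, $i\le n$ and $z\in\{0,1\}$, let $D^i_z$ be the distribution of $(x_1,\ldots,x_{i-1},x_i\oplus z)$ for $x\sim D$. The *product* $P\times Q$ concatenates independent samples. The *even mixture* of two distributions on strings of the same length is $\frac12(P+Q)$.

**Definition 3.2** *A class is* tractable *if every member of size $s$ has a circuit of size $\mathrm{poly}(s)$ that computes the probability of any given prefix, exactly, as a ratio of integers. A class is* closed *if it contains the two point masses on one bit, and*

1. *for every member $D$ of size $s$, each $D^i_z$ is a member of size $\mathrm{poly}(s)$;*
2. *every expression of depth $d$ in binary products and even mixtures, applied to members of size at most $s$, is a member of size $\mathrm{poly}(s,2^d)$.*

The following classes, with rational parameters, are closed and tractable.

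*Probabilistic automata (hidden Markov models).* Each state has a distribution over pairs (output bit, next state), and the automaton runs for $n$ steps from its start state. After unrolling it into layers, truncation deletes layers and a flip relabels one layer. A product joins two automata in series. A mixture adds a start state that has the transitions of both old start states, with halved probabilities. The forward algorithm computes prefix probabilities.

*Probabilistic context-free grammars* in Chomsky normal form, all of whose strings have length $n$. Every reachable nonterminal then derives strings of a single length. For truncation and flipping, add for each nonterminal and each $k$ a nonterminal deriving its first $k$ symbols, with the last one flipped if required, and eliminate unary rules. Products and mixtures add a start symbol. The inside algorithm computes probabilities.

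*Smooth and decomposable sum-product networks.* Products and mixtures are gates of the model. Marginals and flips are obtained by changing the leaves.

We first record the easy direction.

**Proposition 3.3** *A closed class that is learnable with an evaluator is learnable with a generator.*

**Proof.** For each $i$, use truncated samples to learn an evaluator $E$ for $P=D^i_0$ with $\sum|E-P|\le\epsilon/2n$ and failure probability $\delta/n$. Put $h(x)=E(x1)/(E(x0)+E(x1))$, or $1/2$ if the denominator is zero. Let $p(x)$ be the true conditional probability of a 1. Since $(1-h(x))E(x1)=h(x)E(x0)$,
$$\mathbb E|p-h|=\sum_x\big|(1-h(x))P(x1)-h(x)P(x0)\big|\le\sum|E-P|.$$
Round $h$ to a dyadic number within $\epsilon/2n$. Coupling the resulting predictor with $D$ bit by bit bounds their distance by $\epsilon$. □

### 3.2 Tools

A *channel* is a pair $V=(V_0,V_1)$ of distributions on a finite set. It is *symmetric* if $V_1=V_0\circ\pi$ for some involution $\pi$. For a uniform bit $z$ and $y\sim V_z$, put
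$$H(V)=H(z\mid y),\qquad Z(V)=\sum_y\sqrt{V_0(y)V_1(y)},\qquad \Delta(V)=\Delta(V_0,V_1).$$
The maximum-likelihood decoder errs with probability at most $Z(V)$ on either input. Define
$$V^+_z=V_z\times V_z,\qquad V^-_z=\tfrac12\,(V_0\times V_z+V_1\times V_{1\oplus z}).$$
For a word $w\in\{+,-\}^d$, let $V^w$ be the result of applying its letters in order. One use of $V^w$ makes $2^d$ uses of $V$. Both operations preserve symmetry, with involutions $\pi\times\pi$ and $\pi\times\mathrm{id}$.

We need the following standard facts [1, 9] about a symmetric channel $V$, where $Z=Z(V)$:
$$H(V^+)+H(V^-)=2H(V),\tag{1}$$
$$Z^2\le H(V)\le Z,\qquad \Delta(V)\le\sqrt{1-Z^2},\tag{2}$$
$$Z(V^+)=Z^2,\qquad \Delta(V^-)=\Delta(V)^2,\qquad \sqrt{2Z^2-Z^4}\le Z(V^-)\le2Z-Z^2.\tag{3}$$

We recall why they hold. For (1), send independent uniform bits $u_1,u_2$ and apply the chain rule to $(u_1\oplus u_2,u_2)$. Once $u_1\oplus u_2$ is known, applying $\pi^{u_1\oplus u_2}$ to the first output gives a sample of $V^+_{u_2}$.

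For (2), let $t=\Pr[z=1\mid y]$ and $\zeta=2\sqrt{t(1-t)}$. Then $Z=\mathbb E\zeta$ and $\Delta(V)=\mathbb E\sqrt{1-\zeta^2}$, and the binary entropy satisfies $\zeta^2\le H_2(t)\le\zeta$. Jensen's inequality gives (2).

The two identities in (3) follow by expanding the definitions. For the bounds, $Z(V^-)=\mathbb E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2}$ for independent copies of $\zeta$. The square root is convex in each variable and is at most $\zeta_1+\zeta_2-\zeta_1\zeta_2$.

The next lemma combines the rough polarization of Guruswami and Xia [9] with a final amplification in the style of Sahai and Vadhan [21].

**Lemma 3.4** *For every power of two $\lambda\ge8$ there is $d=d(\lambda)=O(\log\lambda)$ with the following property. If $V,V'$ are symmetric channels and $H(V')\ge H(V)+\lambda^{-3}$, then some $w\in\{+,-\}^d$ satisfies*
$$Z(V^w)\le2^{-\lambda}\qquad\text{and}\qquad\Delta(V'^w)\le2^{-\lambda}.$$

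**Proof.** Let $\varphi(V)=\sqrt{Z(1-Z)}$. By (3), $Z(V^-)\ge Z$ and $1-Z(V^-)^2\le(1-Z^2)^2$. Hence $1-Z(V^-)\le(1-Z)^2(1+Z)$, and
$$\frac{\varphi(V^+)+\varphi(V^-)}2\le\varphi(V)\cdot\frac{\sqrt{Z(1+Z)}+\sqrt{(2-Z)(1-Z^2)}}2 .$$
By Cauchy-Schwarz, the last factor is at most $\sqrt{1-Z^2(1-Z)/2}$, which is less than 1 for $0<Z<1$. At both endpoints the factor equals $1/\sqrt2$. It is continuous, so it is bounded by an absolute constant $\Lambda<1$.

Put $\eta=\lambda^{-4}$, and take $d_0=O(\log\lambda)$ with $\Lambda^{d_0}\le\eta^2$. For a uniform word $w$ of length $d_0$, Markov's inequality gives $\Pr[\eta<Z(V^w)<1-\eta]\le\eta$. The same holds for $V'$. By (1), $\mathbb E H(V^w)=H(V)$, and likewise for $V'$. Using (2),
$$\Pr[Z(V^w)>\eta]\le H(V)+3\eta,\qquad \Pr[Z(V'^w)\ge1-\eta]\ge H(V')-2\eta .$$
Since $5\eta<\lambda^{-3}$, some word has $Z(V^w)\le\eta$ and $Z(V'^w)\ge1-\eta$.

Append $\log\lambda$ plus signs. The first channel now has $Z\le\eta^\lambda$. The second has $Z\ge1-\lambda\eta$, and therefore $\Delta\le1/2$. Then append $\log\lambda$ minus signs. The first channel has $Z\le\lambda\eta^\lambda\le2^{-\lambda}$, and the second has $\Delta\le2^{-\lambda}$. □

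### 3.3 The construction

Fix integers $i\le n\le s$ and $r$, a word $w$, and a power of two $\ell$. For $D\in\mathcal C_{n,s}$ let
$$V[D]=(D^i_0,D^i_1)^w .$$
Take a bit $z$ and a tuple $\mathbf D=(D^{j,b})_{j\le\ell,\ b\in\{0,1\}}$ of members of $\mathcal C_{n,s}$. The distribution $M(\mathbf D,z)$ is sampled as follows.

1. Output one sample from each $D^{j,b}$. We call these the *plain samples*.
2. Choose a uniform *tag* $a\in\{0,1\}^\ell$. Choose *shares* $u_1,\ldots,u_\ell$ uniformly subject to $u_1\oplus\cdots\oplus u_\ell=z$.
3. Output $(a_1,y_1,\ldots,a_\ell,y_\ell)$, where the $y_j\sim V[D^{j,a_j}]_{u_j}$ are drawn independently.

A member of $\mathcal C^*$ outputs a fixed self-delimiting header that encodes $(n,s,i,w,\ell,r)$, with $s$ in unary. It then outputs a sample of
$$M(\mathbf D_1,z_1)\times\cdots\times M(\mathbf D_r,z_r).$$
We call the $r$ factors *components*. The description of the member lists the header, the $2\ell r$ descriptions and the bits $z_k$, padded to at least the output length. Its size lies between $\max(s,2^{|w|},\ell,r)$ and a fixed polynomial in these four quantities.

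**Theorem 3.5** *Let $\mathcal C$ be tractable. For non-uniform learners the following are equivalent:*

1. *$\mathcal C$ is learnable with a predictor.*
2. *$\mathcal C^*$ is learnable with a generator.*
3. *$\mathcal C^*$ is weakly learnable with a generator.*

**Proof.** Clearly (2) implies (3). Section 4 proves that (3) implies (1).

Assume (1), and consider a target in $\mathcal C^*$ of size at most $S$. Read the header. From the plain samples, learn each of the $2\ell r$ distributions to within distance $\epsilon'=\epsilon/6S^2$, using Pinsker's inequality.

Substitute these predictors into a component. This gives two candidates, one for each value of $z$. Both can be sampled exactly. Both can also be evaluated, by recursion on $w$ and dynamic programming over the partial sums of the shares. A component makes at most $S$ draws from members of $\mathcal C$, so one candidate is within $S\epsilon'$ of it.

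Scheffé's test [6] uses $O(\tau^{-2}\log(1/\delta'))$ samples to select, with probability $1-\delta'$, a candidate whose distance is at most three times the smaller distance plus $\tau$. Apply it to each component with $\tau=\epsilon/2r$. The total error is at most $r(3S\epsilon'+\tau)\le\epsilon$. Dividing $\delta$ among the polynomially many steps gives (2). □

**Theorem 3.6** *Let $\mathcal C$ be closed and tractable. For non-uniform learners, the following are equivalent for $\mathcal C$: weak learnability with a generator, learnability with a generator, learnability with an evaluator, and learnability with a predictor. In particular this holds for hidden Markov models, fixed-length probabilistic context-free grammars and sum-product networks, as defined in Section 3.1.*

**Proof.** A predictor gives an evaluator. Proposition 3.3 then gives a generator, and hence a weak one. By Theorem 3.5, it remains to show that every member of $\mathcal C^*$ of size $S$ is a member of $\mathcal C$ of size $\mathrm{poly}(S)$.

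Each $V[D]_u$ is an expression of depth $2|w|$ in $D^i_0$ and $D^i_1$. For a block $J$ of positions, let $M_{J,z}$ be the distribution of $(a_j,y_j)_{j\in J}$ when the shares in $J$ are uniform with sum $z$. Write $[b]$ for the point mass on $b$. If $J',J''$ are the halves of $J$, then
$$M_{\{j\},z}=\tfrac12\sum_b\,[b]\times V[D^{j,b}]_z,\qquad M_{J,z}=\tfrac12\sum_u M_{J',u}\times M_{J'',u\oplus z}.$$
The header, the plain samples and the components are joined by balanced products. The total depth is $O(\log S)$, so closure applies. □

A predictor meets the Kullback-Leibler criterion of [14] both as a generator and as an evaluator. Theorem 3.6 therefore holds under that criterion too.

Here is an example of a lower bound transferred by the theorem.

**Corollary 3.7** *Suppose that one of the following decision problems is hard for polynomial-size circuits:*

- *learning parity with noise, at a constant rational rate $\eta<1/2$;*
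- *learning with errors, with a polynomially bounded power-of-two modulus $Q\ge8$, and errors that have rational probabilities of polynomial length and satisfy $\Pr[|e|<Q/8]\ge0.9$.*

*Then hidden Markov models are not weakly learnable with a generator.*

**Proof.** A small automaton produces examples $(a,b=\langle a,k\rangle+e)$ by keeping the partial inner product in its state. If automata were weakly learnable, Theorem 3.6 would give a predictor with small constant error $\epsilon$.

Given a new example $(a,b)$, sample a label $b'$ from the predictor on the prefix $a$. For parities, $b'=b$ with probability at least $\eta^2+(1-\eta)^2-\sqrt\epsilon$. In the second case, $|b-b'|<Q/4$ modulo $Q$ with probability at least $0.81-\sqrt\epsilon$. If the labels are uniform, each of these probabilities is at most $1/2$. □

## 4 From a weak generator to an accurate predictor

Assume that $\mathcal C$ is tractable and that $\mathcal C^*$ is weakly learnable, with constant $c$. Given $n,s,\epsilon,\delta$, let $\lambda$ be the least power of two that is at least $s$, $1/\epsilon$, $1/\delta$ and a sufficiently large constant. Let $d=d(\lambda)$ be as in Lemma 3.4. In this section "polynomial" means polynomial in $\lambda$.

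### 4.1 A short list of attacks

Fix $i\le n$ and $w\in\{+,-\}^d$. Call $D\in\mathcal C_{n,s}$ *clear* if $Z(V[D])\le2^{-\lambda}$. By tractability and the recursion that defines $V[D]$, its maximum-likelihood decoder has a polynomial-size circuit. For clear $D$ this decoder errs with probability at most $2^{-\lambda}$.

A *test* consists of a string $v\in\{0,1\}^q$ and a circuit $F$ with values in $\{0,\pm\frac12\}$. The circuit takes a sequence $\mathbf x$ of $n$-bit strings and $q$ channel outputs. The *advantage* of the test on a distribution $D$ and a channel $V$ is
$$\mathrm{adv}(D,V)=\mathbb E\,F(\mathbf x,V_{v_1},\ldots,V_{v_q})-\mathbb E\,F(\mathbf x,V_0,\ldots,V_0).$$
Here $\mathbf x$ consists of samples from $D$, and all draws are independent. Note that
$$|\mathrm{adv}(D,V)|\le\min\{1,\ q\,\Delta(V)\}.\tag{4}$$

**Lemma 4.1** *There is an inverse polynomial $\rho$, and for each $i$ and $w$ a list of polynomially many polynomial-size tests, such that every clear $D$ has $\mathrm{adv}(D,V[D])\ge\rho$ for some test on the list.*

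**Proof.** *Parameters.* Let $r=\lambda$. For all $\ell\le\lambda$, the members of $\mathcal C^*$ with parameters $(n,s,i,w,\ell,r)$ have size at most a polynomial $S$ that does not depend on $\ell$. Put $m=S^c$ and $\alpha=S^{-2c}$. On any such target, the weak learner $L$ uses at most $m$ samples, and its output $G$ satisfies
$$\mathbb E\,[1-\Delta(G,\text{target})]\ge\alpha .$$
Let $\ell$ be the least power of two with $2^\ell\ge8rm/\alpha$. Then $2^\ell$ is polynomial. Since $\lambda$ is large, $\ell\le\lambda$ and $r\ell2^{-\lambda}\le\alpha/8$.

*The experiment.* Let $\mathcal K$ be any nonempty set of clear distributions. Choose the $2\ell r$ distributions independently and uniformly from $\mathcal K$, and choose $z_1,\ldots,z_r$ uniformly. Run $L$ on $m$ training samples from the resulting target. Draw one string from its generator $G$.

Call component $k$ of this string *fresh* if its tag differs from the tag of component $k$ in every training sample. Call it *valid* if decoding each $y_j$ with the decoder of $D_k^{j,a_j}$ gives bits whose sum is $z_k$. Let $A_k$ be the event that components $1,\ldots,k$ are all fresh and valid, so that $\Pr[A_0]=1$.

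For any fixed target and training set, a true sample violates $A_r$ with probability at most $rm2^{-\ell}+r\ell2^{-\lambda}\le\alpha/4$. Hence $\Pr[A_r]\ge3\alpha/4$ in the experiment, and
$$\sum_{k=1}^r2^{k-r}\Big(\Pr[A_k]-\tfrac12\Pr[A_{k-1}]\Big)=\Pr[A_r]-2^{-r}\ge\alpha/2 .$$
The weights sum to less than 2. So we may fix $k$ with $\Pr[A_k]-\frac12\Pr[A_{k-1}]\ge\alpha/4$.

For $a^*\in\{0,1\}^\ell$ define the score
$$\sigma_{a^*}=\mathbf 1[A_{k-1}]\cdot\mathbf 1[\text{component $k$ is fresh and has tag }a^*]\cdot\Big(\mathbf 1[\text{component $k$ is valid}]-\tfrac12\Big).$$
The expectations of these scores sum to at least $\Pr[A_k]-\frac12\Pr[A_{k-1}]$. Fix $a^*$ such that $\sigma=\sigma_{a^*}$ has $\mathbb E\sigma\ge\alpha2^{-\ell}/4$. Within component $k$, computing $\sigma$ requires only the decoders of the $\ell$ distributions $D_k^{j,a_j^*}$.

*Hybrids.* For $0\le t\le\ell$, experiment $t$ changes component $k$ of every training sample as follows. At each position $j\le t$ with $a_j\ne a_j^*$, the string $y_j$ is drawn with channel input $0$ in place of $u_j$. Experiment 0 is the original one.

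We claim that $\mathbb E\sigma=0$ in experiment $\ell$. Condition on the training tags of component $k$. If one of them is $a^*$, then $\sigma=0$. Otherwise every training sample leaves at least one share unused, so its used shares are uniform and independent of $z_k$. Thus $z_k$ is independent of the chosen distributions, the other secret bits, the training set and the generated string, taken together. Given all of these, component $k$ is valid with probability exactly $1/2$. This proves the claim.

Consequently, for some $t$, the expectation of $\sigma$ drops by at least
$$\kappa=\alpha2^{-\ell}/4\ell$$
from experiment $t-1$ to experiment $t$. These two experiments differ only in the inputs given to the channel of $D=D_k^{t,1-a_t^*}$.

*Extracting a test.* Leave $D$, its plain samples and its channel outputs random. The remaining choices are the other distributions, all secret bits, tags and shares, all other plain samples and channel outputs, and the coins of $L$ and $G$. These choices are independent of $D$, and they have the same law in the two experiments. By averaging, fix them so that the drop is still at least $\kappa$.

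Now $\sigma$ is a function $F$ of the plain samples and channel outputs of $D$. It is computed by $L$, a universal circuit that runs $G$, and the decoders of distributions that have been fixed. The size of $F$ is therefore bounded by a polynomial *that does not depend on $\mathcal K$*. Let $v$ list the shares $u_t$ in component $k$ of those training samples that have $a_t\ne a_t^*$. For the test $(v,F)$,
$$\mathbb E_{D\in\mathcal K}\ \mathrm{adv}(D,V[D])\ge\kappa .$$
By (4), at least a $\kappa/2$ fraction of $\mathcal K$ has advantage at least $\rho=\kappa/2$.

*Covering.* Start with $\mathcal K$ equal to the set of all clear distributions. Add the test to the list, remove the distributions on which it has advantage at least $\rho$, and repeat. Initially $|\mathcal K|<2^{s+1}$, so the set is empty after $O(s/\kappa)$ rounds. □

There are only $n2^d$ pairs $(i,w)$. We build all their lists into our learner.

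### 4.2 Training the predictor

The procedure below is the boosting argument used to construct simulators in [22], with one extra test that controls the loss, as in [8]. The underlying connection between logarithmic loss and pseudo-entropy is due to Vadhan and Zheng [23].

Let $D\in\mathcal C_{n,s}$ be the unknown target, and fix $i$. Write $(X,B)=(x_{<i},x_i)$ for $x\sim D$, and let $p(X)=\Pr[B=1\mid X]$. Put $\gamma=\lambda^{-3}$.

**Lemma 4.2** *Given the lists and samples from $D$, one can find in polynomial time, with failure probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$, a circuit $\bar h$ with dyadic values such that*
$$\mathbb E\big[-B\log\bar h(X)-(1-B)\log(1-\bar h(X))\big]\le H(B\mid X)+9\gamma .$$

**Proof.** For $h:\{0,1\}^{i-1}\to[0,1]$, an *$h$-pair* is $(X,B')$, where $B'=1$ with probability $h(X)$. Let $U_h$ be the channel that on input $z$ outputs $(X,B'\oplus z)$. It is symmetric, and $H(U_h)=\mathbb E H_2(h(X))$. In particular $H(U_p)=H(B\mid X)$ and $U_p^w=V[D]$.

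*Distinguishers.* For each $w$ and each test $(v,F)$ on its list, define a randomized function $\Phi$ of $N$ pairs. It uses the pairs to simulate the $w$-transformed channel on the inputs $v_1,\ldots,v_q$, and separately on $q$ zeros. It draws $\mathbf x$ from $D$ and returns the difference between the two values of $F$. We regard $\mathbf x$ as part of the coins of $\Phi$. By padding, $N$ is the same polynomially bounded power of two for all tests.

The values of $\Phi$ lie in $[-1,1]$. Its expectation on independent $h$-pairs is $\mathrm{adv}(D,U_h^w)$.

Suppose that
$$H(U_h)\ge H(U_p)+\gamma.\tag{5}$$
By Lemma 3.4, there is a word $w$ for which $D$ is clear and $\Delta(U_h^w)\le2^{-\lambda}$. By Lemma 4.1 and (4), some $\Phi$ has expectation at least $\rho$ on real pairs and at most $q2^{-\lambda}\le\rho/2$ on $h$-pairs.

*Restrictions.* A *random restriction* of $\Phi$ is obtained as follows. Choose $j\le N$ uniformly. Fill the positions before $j$ with real pairs and those after $j$ with $h$-pairs. Draw and fix the coins of $\Phi$. With the remaining argument in position $j$, put
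$$f(X)=\tfrac12\big(\Phi(\ldots,(X,1),\ldots)-\Phi(\ldots,(X,0),\ldots)\big)\in[-1,1].$$
Define $\mathrm{cor}(f)=\mathbb E[(B-h(X))f(X)]$. By telescoping, $2N\cdot\mathbb E_f\,\mathrm{cor}(f)$ is the difference between the expectations of $\Phi$ on real pairs and on $h$-pairs.

Let $\theta$ be the largest power of $1/2$ not exceeding $\min(\rho/16N,\gamma^2)$. Under (5), some $\Phi$ has $\mathbb E_f\,\mathrm{cor}(f)\ge4\theta$. Since $\mathrm{cor}(f)\le1$, for this $\Phi$ we have
$$\Pr_f[\mathrm{cor}(f)\ge3\theta]\ge\theta.\tag{6}$$

*Calibration.* Put $\bar h=\gamma+(1-2\gamma)h$ and $g=\gamma\log\frac{1-\bar h}{\bar h}$. Then $|g|\le1$. Let $f_0$ approximate $g$ to within $\theta$, with values that are multiples of $\theta$ in $[-1,1]$.

*The algorithm.* Start with $h=1/2$ and repeat the following steps.

1. Take as candidates $f_0$ and $\lambda/\theta$ independent random restrictions of each $\Phi$.
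2. Using new samples, estimate $\mathrm{cor}(f)$ for each candidate to within $\theta$, with failure probability $2^{-\lambda}$.
3. If some candidate $f$ has estimate at least $2\theta$, replace $h$ by $h+\theta f$, clipped to $[0,1]$. Otherwise stop and output $\bar h$.

If the estimates are accurate, each update has $\mathrm{cor}(f)\ge\theta$. It then lowers $\mathbb E(p-h)^2$ by at least $2\theta\,\mathrm{cor}(f)-\theta^2\ge\theta^2$. So the algorithm stops within $\theta^{-2}$ rounds, and we abort if it does not.

The values of $h$ remain multiples of $\theta^2$. A restriction contains only fixed pairs, not the circuit for $h$, and $f_0$ is computed from the output wires of $h$. The circuit therefore grows by an additive polynomial in each round.

In a round where (5) holds, (6) shows that some candidate has correlation at least $3\theta$, except with probability $e^{-\lambda}$. Such a round does not stop. So, outside an event of probability $\mathrm{poly}(\lambda)2^{-\lambda}$, the final $h$ satisfies
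$$H(U_h)<H(U_p)+\gamma\qquad\text{and}\qquad\mathrm{cor}(g)\le4\theta .$$

The loss of $\bar h$ equals
$$\mathbb E\big[-h\log\bar h-(1-h)\log(1-\bar h)\big]+\mathrm{cor}(g)/\gamma .$$
We have $\bar h\ge(1-2\gamma)h$ and $1-\bar h\ge(1-2\gamma)(1-h)$. So the first term is at most $H(U_h)-\log(1-2\gamma)\le H(U_h)+4\gamma$. The second term is at most $4\theta/\gamma\le4\gamma$. The loss is thus at most $H(U_p)+9\gamma$. □

Apply Lemma 4.2 for $i=1,\ldots,n$. By the chain rule, the resulting predictor $Q$ satisfies $KL(D\|Q)\le9n\gamma\le\epsilon$. The total failure probability is at most $\mathrm{poly}(\lambda)2^{-\lambda}\le\delta$. This completes the proof of Theorem 3.5.

## 5 A separation from one-way functions

Outside the closed tractable classes, evaluation may be easier than generation. Naor's example relies on quadratic residuosity, and the hardness results of [5, 13] rely on unique signatures. We show that one-way functions suffice, provided the members of the class are not required to have small generators.

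Let $R$ be a polynomial-time relation in which instances $y\in\{0,1\}^n$ have solutions of a fixed polynomial length. Let $R(y)$ be the set of solutions. Call $R$ *sparse* if $\mathbb E_y|R(y)|\le1$ for uniform $y$. Call it *hard* if there is a polynomial $p$ such that, for every polynomial-size circuit family $A$ and infinitely many $n$,
$$\Pr_y\big[\,|R(y)|=1\text{ and }A(y)\notin R(y)\,\big]\ge1/p(n).$$
The following lemma is a standard use of hashing [12, 24].

**Lemma 5.1** *If there is a one-way function secure against polynomial-size circuits, then there is a hard sparse relation.*

**Proof.** Let $f$ be one-way on $\{0,1\}^k$, and let $J$ be the least power of two above $k$. An instance consists of an index $0\le j<J$, affine maps $g$ and $h$ over $GF(2)$ with $j+2$ and $k-j+3$ output bits, and a string $v$ of $k+5$ bits. Unused bits pad the instances to a common length. The solutions are the $x$ with $(g(x),h(f(x)))=v$. Instances with $j>k$, and strings of other lengths, have no solutions. The expected number of solutions is at most $1/32$.

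Let $j(x)=\lceil\log|f^{-1}(f(x))|\rceil$. An instance has index $j(x)$ and has $x$ as a solution with probability $2^{-k-5}/J$. Given this, the expected number of other solutions is at most $1/4+1/32$. So with probability at least $1/64J$, an instance has a unique solution $x$ and index $j(x)$. Call such instances *good*.

Given $f(x_0)$ for uniform $x_0$, choose $j,g,h$, the padding and the first part of $v$ at random. Set the second part of $v$ to $h(f(x_0))$. Consider a good instance with solution $x$. Its $v$ arises with $f(x_0)=f(x)$ with probability at least $2^{j-1-k}2^{-j-2}\ge2^{-k-5}$. So each good instance arises in this way with at least its uniform probability. A circuit that solves half of the good instances therefore inverts $f$ with probability at least $1/128J$. □

**Theorem 5.2** *Suppose that a hard sparse relation exists, as it does if there is a one-way function secure against circuits. Then there is a class for which an exact evaluator can be computed in polynomial time from one sample, but which is not learnable with a generator. Its members are not asserted to have polynomial-size generators.*

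**Proof.** We use a Nisan-Wigderson design [19] and store solutions of overlapping instances as advice, as Krajíček [15] did in proof complexity.

Let $\ell\le n$, and let $P$ be the least prime that is at least $n$. For $a\in\{0,1\}^\ell$, let $I_a$ be the graph of the polynomial $\sum_ka_kt^{k-1}$ modulo $P$ on the points $0\le t<n$. Each $I_a$ has $n$ elements, and two different sets share fewer than $\ell$.

A seed $z\in\{0,1\}^{nP}$ defines the instances $y_a=z|_{I_a}$ and the set
$$T=\{(a,x):x\in R(y_a)\}.$$
If $T$ is nonempty, the class contains the distribution that outputs the header $(n,\ell,z,|T|)$ followed by a uniform element of $T$. Its description is the padded header, so its size is bounded by a polynomial in $n$ that does not depend on $\ell$. One sample reveals the header. The evaluator checks the header and membership in $T$, and returns $1/|T|$ or $0$.

Suppose that this class is learnable with a generator. Write $p=p(n)$, and take $\epsilon=1/32p^2$ and $\delta=1/2$. The learner uses at most $m=\mathrm{poly}(n)$ samples, where $m$ does not depend on $\ell$. Let $M=2^\ell$ be the least power of two that is at least $4pm$. For large $n$ we have $\ell\le n$.

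Let $Y$ be any set of uniquely solvable instances with density at least $1/p$. We construct a circuit of fixed polynomial size that solves a noticeable part of $Y$.

Choose $z$ uniformly, so that each $y_a$ is uniform. With probability at least $1/2p$, at least $M/2p$ of the $y_a$ lie in $Y$. By sparseness, $|T|>4pM$ with probability at most $1/4p$. So with probability at least $1/4p$ there are $M/2p$ such indices and $|T|\le4pM$.

In that case, at least $M/4p$ of these indices are absent from the training set, and their total probability is at least $1/16p^2$. Hence, with overall probability at least $1/256p^3$, one run of the learned generator gives a pair $(a,x)\in T$ with $y_a\in Y$ and with $a$ absent from the training set. Fix a value $a=a^*$, and fix the bits of $z$ outside $I_{a^*}$, so that this happens with probability at least $1/256p^3M$.

For $a\ne a^*$, the instance $y_a$ now takes at most $M$ values as $y=y_{a^*}$ varies. For each such $a$ and each such value, store the number of solutions. If that number is positive, also store $m$ independent uniform solutions. This table has polynomial size.

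On input $y\in Y$, the table gives $|T|$, since $y$ contributes exactly one solution. Draw $m$ indices with probabilities proportional to their numbers of solutions, and abort if $a^*$ is drawn. Otherwise complete the $k$th sample with the $k$th stored solution for its index. Run the learner and then its generator.

Apart from exponentially small rounding error, this simulates the experiment exactly on the event that $a^*$ is absent. Fix the table and the coins by averaging. The resulting circuit solves a subset of $Y$ whose density in $\{0,1\}^n$ is at least $1/512p^3M$.

Apply this repeatedly, with $Y$ the set of uniquely solvable instances not yet solved. After at most $512p^3M$ rounds, $Y$ has density below $1/p$. Run all the circuits and output any answer that satisfies $R$. This works for all large $n$, contradicting the hardness of $R$. □

## 6 Open questions and further work

The predictor of Section 4 is trained by a uniform algorithm, but the lists of Lemma 4.1 are obtained by averaging. We do not know how to construct them efficiently. Does a uniform generator learner for hidden Markov models give a uniform evaluator learner?

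Theorem 3.5 applies to automata with deterministic transitions, but for them $\mathcal C^*$ has hidden states. Whether generation and evaluation are equivalent within the deterministic class is not settled by our argument. Nor does Theorem 3.6 cover mixtures of product distributions, where taking products multiplies the number of components.

Finally, the class of Theorem 5.2 comes with no secret that allows it to be sampled. Supplying such a secret was the purpose of Naor's countable zero-knowledge proofs. Can one-way functions alone give a separation in which every member has a small generator?
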